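# Sharp Sample-Size Limits for Capacity Shifting and Bundling in Stochastic Capacity Expansion

Claude

*Autonomous unpublished manuscript*

*Subject Classifications: Analysis of algorithms: lower bounds for heuristics. Facilities/equipment planning: capacity expansion. Programming: stochastic, integer.*

**Abstract**

Ahmed and Sahinidis proposed a linear programming based heuristic for multi-stage capacity expansion with fixed charges. For three classes of random data, they state that its optimality gap over $n$ periods is almost surely $o(n)$. We show that this guarantee depends on the size of the scenario tree, and we determine how far it extends. Consider a fixed production network and the tree formed by merging the common histories of $L_n$ independent sample paths, with $L_n$ non-decreasing. The guarantee holds throughout their class of i.i.d. demands if and only if $\log L_n=o(n)$. It holds throughout their class of independent demands if and only if $\sum_n L_n/n^2<\infty$. For bounded demands it always holds. Beyond either threshold, the relative error can exceed any prescribed constant infinitely often. For bounded investment costs, we also find the order of the worst-case expected gap in each class, with a non-degeneracy condition in the i.i.d. case.

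## 1 Introduction

A capacity plan has to balance economies of scale, which favor a few large expansions, against uncertainty, which favors waiting. Multi-stage stochastic integer programs capture both effects by placing fixed-charge decisions on a scenario tree. These programs grow quickly, so a useful heuristic must remain accurate as the horizon lengthens and as scenarios are added.

Liu & Sahinidis (1997) proved the asymptotic optimality of an LP-based heuristic for deterministic capacity expansion. Ahmed & Sahinidis (2003) carried the approach over to scenario trees. Their scheme solves the LP relaxation, shifts the purchases of each scenario to early periods, and then takes the largest purchase in each bundle of scenarios. Their Theorem 4.6 states that the gap per period tends to zero with probability 1 (w.p. 1). Their Corollary 4.9 states the same for the relative gap. (We use the numbering of their November 2001 manuscript.) Ahmed, King & Parija (2003) use a related heuristic within branch and bound.

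Later work has obtained guarantees that do not depend on the tree when capacity is bought in integer units at linear cost. See Huang & Ahmed (2009) and Taghavi & Huang (2015), and Yu & Shen (2024) for a risk-averse extension. Dey, Molinaro & Xu (2026) analyze random two-stage packing programs with a growing number of scenarios. These results concern other models and algorithms. For shifting and bundling, we know of no bound sharper than the original $o(n)$ and of no lower bound.

The original analysis proves a limit along each fixed sample path and then applies it to the worst scenario of the tree. This step needs a uniform estimate when the tree grows with the horizon. The original theorem does not restrict this growth, and the accompanying experiments use $2^{n-1}$ scenarios.

We show that a restriction is necessary, and we identify it for trees that reproduce $L=L_n$ sample paths exactly. The table summarizes the results. The classes (D1)–(D3), recalled in Section 4, include second-moment conditions on demands and conditions on costs.

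| Demands | Gap is $o(n)$ w.p. 1 for every model in the class if and only if | Worst-case expected gap |
|---|---|---|
| (D1) i.i.d. | $\log L_n=o(n)$ | $\Theta(\min\{n,\sqrt n+\log L\})$ |
| (D2) independent | $\sum_n L_n/n^2<\infty$ | $\Theta(\min\{n,\sqrt{nL}\})$ |
| (D3) bounded | no condition | $\Theta(1)$ |

The last column assumes uniform bounds on the network, the investment costs and the demand moments (the demands themselves in (D3)). In (D1) it also assumes that some demand law stays away from a point mass. The worst model in that column may depend on $n$ and $L$.

Thus $n$ sample paths on a binary tree already defeat the guarantee under (D2). Under (D1), $2^{n-1}$ paths defeat it even with exponential demand tails, constant expansion bounds and deterministic costs. In both examples the LP gap is $o(n)$ at the horizons where the heuristic fails, so the loss is caused by the heuristic.

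Section 2 states the problem, and Section 3 describes the scheme and its deterministic properties. Section 4 contains the probabilistic analysis and the main theorems. Section 5 shows that solving the scenario subproblems exactly does not repair the scheme.

## 2 Problem Statement

We write the model of Ahmed & Sahinidis (2003) with one set of variables per node, so that non-anticipativity is implicit.

**Sets and indices:**

- $i\in\mathcal I$ and $j\in\mathcal J$ index facilities and product families;
- $v$ is a node of the tree, with period $t(v)\in\{1,\dots,n\}$ and probability $p_v>0$;
- $u\preceq v$ means that $u$ lies on the path from the root to $v$.

**Parameters:**

- $\alpha_{iv},\beta_{iv},\delta_{ijv}\ge0$ are the variable, fixed and allocation costs;
- $d_{jv}\ge0$ is a demand, and $\mu_{ij}>0$ is the yield of a permitted pair $(i,j)$;
- $X_{i0}$ is the initial capacity, and $U_{it}$ is the expansion bound.

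**Variables:**

- $X_{iv}$ is the capacity bought, $Y_{iv}$ is its set-up indicator, and $K_{iv}$ is the installed capacity;
- $W_{ijv}$ is the capacity allocated, defined for permitted pairs only.

$$
\begin{aligned}
\text{(SCAP)}:\quad \min\ &\sum_v p_v\sum_i\Big(\alpha_{iv}X_{iv}+\beta_{iv}Y_{iv}+\sum_j\delta_{ijv}W_{ijv}\Big)\\
\text{s.t. }\ &0\le X_{iv}\le U_{i,t(v)}Y_{iv},\qquad Y_{iv}\in\{0,1\},\\
&\sum_jW_{ijv}\le K_{iv}=X_{i0}+\sum_{u\preceq v}X_{iu},\\
&\sum_i\mu_{ij}W_{ijv}=d_{jv},\qquad W_{ijv}\ge0.
\end{aligned}
$$

Instances are assumed feasible. As in the original paper, this may be arranged through an expensive *backup facility* with unlimited initial capacity.

The tree is built from $L$ independent sample paths of the cost and demand process. Two paths share a node in period $t$ exactly when their data agree in periods $1,\dots,t$. If $L_v$ paths pass through $v$, then $p_v=L_v/L$. This is the sample-path construction of Ahmed & Sahinidis (2003) when the discretization is fine enough to lose no information. The first-period data are deterministic, so that there is one root. Distributional assumptions refer to periods $t\ge2$.

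Let $z_n^{LP}$, $z_n^{IP}$ and $z_n^H$ be the values of the relaxation, of (SCAP) and of the heuristic. The *gap* is
$$G_n=z_n^H-z_n^{IP}\ge0 .$$

## 3 The Approximation Scheme

The scheme has three phases.

I. Find an optimal LP solution $(\overline X,\overline Y,\overline W)$, with $\overline Y=\overline X/U$. Call $v$ *active* for facility $i$ if $\overline X_{iv}>0$.

II. For each path $\ell$ and facility $i$, redistribute the total LP purchase over the active nodes of the path. Fill these nodes to their bounds in chronological order until the total is used up. Let $k_{i\ell}$ be the number of nodes that receive capacity.

III. At each node, buy the largest amount assigned there by any path through the node, and pay the set-up if this amount is positive. Keep the allocation $\overline W$.

If the LP solution is integral, the scheme stops with $G_n=0$. We may ignore this case in the upper bounds, and it does not arise on the events used in the lower bounds.

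We assume that Phase I leaves no removable capacity: no positive $\overline X_{iv}$ can be reduced while $\overline W$ stays feasible. This is automatic when $\alpha_{iv}+\beta_{iv}>0$. Our lower bounds hold for every optimal LP solution.

**Lemma 3.1** *Suppose $v$ is the $h$-th active node for facility $i$, counted from the root. The scheme expands $i$ at $v$ if and only if $k_{i\ell}\ge h$ for some path $\ell$ through $v$. It never expands at an inactive node.*

*In particular, suppose $U_{it}\equiv1$ and the LP buys at least $a$ units along some path, where $a$ is an integer. Then the scheme expands at every active node of that path in periods $1,\dots,a$.*

**Proof:** The rank of $v$ among the active nodes is the same on all paths through $v$. Phase II uses ranks $1,\dots,k_{i\ell}$ on path $\ell$, and Phase III takes the union. For the last claim, $k_{i\ell}\ge a$, while an active node in a period $t\le a$ has rank at most $a$. □

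Let $D_\ell$ be the largest demand on path $\ell$, and let $N_\ell$ be the number of periods in which the final solution expands some facility on that path. Let $\tau$ be the last period in which two different sample paths share a node, with $\tau=0$ if $L=1$. The first bound below is the counting argument of Ahmed & Sahinidis (2003), with the maximum over paths made explicit.

**Lemma 3.2** *If $U_{it}\ge\underline U>0$, then*
$$N_\ell\le C\big(1+\max_{\ell'}D_{\ell'}\big)\qquad\text{and}\qquad N_\ell\le\tau+C(1+D_\ell),$$
*where $C$ depends only on $|\mathcal I|$, $|\mathcal J|$, $\underline U$ and the smallest yield.*

**Proof:** Let $v$ be the last active node for $i$ on path $\ell$. Since $\overline X_{iv}$ cannot be reduced, the capacity of $i$ is fully allocated at some node $u\succeq v$. The total purchase on $\ell$ is therefore at most $\sum_jd_{ju}/\mu_{ij}$. Hence $k_{i\ell}=O(1+D_{\ell'})$ for some path $\ell'$ through $v$.

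By Lemma 3.1, no path has more than $\max_\ell k_{i\ell}$ expansions of $i$. This gives the first bound.

After period $\tau$, Phase III changes nothing. If $i$ is expanded on $\ell$ after that period, then $t(v)>\tau$, which forces $\ell'=\ell$. This gives the second bound. □

All our examples have one product, unit yields and unit expansion bounds, so we drop the corresponding subscripts. For deterministic fixed charges, summation by parts gives
$$\sum_vp_v\beta_{t(v)}X_v=\sum_vp_v\big(\beta_{t(v)}-\beta_{t(v)+1}\big)K_v-\beta_1X_0,\tag{1}$$
where $\beta_{n+1}$ is read as $0$.

**Lemma 3.3** *Suppose there is one facility, $\alpha\equiv0$, and the charges are deterministic with $\beta_1>\dots>\beta_n>0$. Then the LP capacities are the pointwise smallest feasible capacities.*

**Proof:** The allocation cost is fixed. The constraints require $K_v\ge d_v$ and increments of $K$ in $[0,1]$. They are preserved by pointwise minima, and every $K_v$ has a positive coefficient in (1). □

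## 4 Probabilistic Analysis

A *model* consists of a fixed network, expansion bounds in an interval $[\underline U,\overline U]\subset(0,\infty)$, and a stochastic process of costs and demands. The three classes of Ahmed & Sahinidis (2003) are as follows.

- **(D1)** Each product's demands are i.i.d. with finite second moment. Each sequence of investment costs $\alpha$ or $\beta$ is either bounded or i.i.d. with finite second moment.
- **(D2)** Each product's demands are independent with uniformly bounded second moments. Investment costs are bounded.
- **(D3)** Demands are bounded. Investment costs are as in (D1).

These classes do not restrict the allocation costs or the dependence between costs and demands.

For almost sure statements, we draw one infinite family of independent paths. Instance $n$ uses the first $n$ periods of the first $L_n$ paths, where $L_n$ is non-decreasing.

For statements about rates, call a model *$\Lambda$-bounded* if
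$$|\mathcal I|,|\mathcal J|\le\Lambda,\quad \mu_{ij}\ge1/\Lambda,\quad U_{it}\in[1/\Lambda,\Lambda],\quad \alpha,\beta\le\Lambda,\quad \mathbb E\,d_{jt}^2\le\Lambda .$$
In (D3) we also require $d_{jt}\le\Lambda$. In (D1) we also require that, for some product, two independent demands coincide with probability at most $1-1/\Lambda$.

### 4.1 Upper bounds

**Proposition 4.1** *We have $G_n/n\to0$ w.p. 1 under (D1) if $\log L_n=o(n)$, under (D2) if $\sum_nL_n/n^2<\infty$, and under (D3) for every $L_n$.*

**Proof:** Put $c_{\ell t}=\sum_i(\overline U\alpha_{it}^\ell+\beta_{it}^\ell)$ and $\overline N=L^{-1}\sum_\ell N_\ell$. The heuristic keeps the LP allocation, so $G_n$ is at most its investment cost. By the Cauchy–Schwarz inequality,
$$G_n\le \overline N^{1/2}\Big(\frac1L\sum_{\ell\le L}\sum_{t\le n}c_{\ell t}^2\Big)^{1/2}.$$
The index sets $\{\ell\le L_n,\ t\le n\}$ are nested. Applying the strong law to each i.i.d. cost sequence shows that the last factor is $O(\sqrt n)$ w.p. 1. It remains to prove that $\overline N=o(n)$.

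Under (D3), this follows at once from Lemma 3.2.

Under (D2), fix $\epsilon>0$. By Chebyshev's inequality and a union bound, some demand of instance $2^{k+1}$ exceeds $\epsilon2^k$ with probability $O(L_{2^{k+1}}/(\epsilon^22^k))$. Since $L_n$ is monotone,
$$\sum_nL_n/n^2<\infty\iff\sum_kL_{2^k}/2^k<\infty.\tag{2}$$
The Borel–Cantelli lemma and monotonicity give $\max_\ell D_\ell=o(n)$ w.p. 1, and Lemma 3.2 applies.

Under (D1), we may assume that some product has a non-constant demand, since otherwise (D3) holds. Let $\kappa<1$ be the probability that two independent copies of that demand coincide. Then
$$\mathbb P(\tau\ge t)\le L^2\kappa^{t-1}.\tag{3}$$
Hence $\tau=O(\log(nL_n))=o(n)$ w.p. 1. The strong law also gives
$$\frac1L\sum_\ell D_\ell\le\Big(\frac1L\sum_{\ell,j,t}(d_{jt}^\ell)^2\Big)^{1/2}=O(\sqrt n)\quad\text{w.p. 1}.$$
The second bound of Lemma 3.2 finishes the proof. □

**Proposition 4.2** *For $\Lambda$-bounded models, $\mathbb E\,G_n$ is $O(\min\{n,\sqrt n+\log L\})$ under (D1), $O(\min\{n,\sqrt{nL}\})$ under (D2), and $O(1)$ under (D3). The constants depend only on $\Lambda$.*

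**Proof:** Now $G_n=O(\overline N)$ and $\overline N\le n$. Bounding a maximum by the root of a sum of squares gives $\mathbb E D_\ell=O(\sqrt n)$ and $\mathbb E\max_\ell D_\ell=O(\sqrt{nL})$. Under (D1), inequality (3) gives $\mathbb E\tau=O(1+\log L)$. Apply Lemma 3.2. □

### 4.2 Independent demands

The examples share one mechanism. The LP makes many very small purchases at likely nodes. A single path with a large demand then turns these purchases into full set-ups.

**Proposition 4.3** *Suppose $\sum_nL_n/n^2=\infty$, and let $M>0$. There is a one-facility model in (D2), with $d\ge1$ and $\delta\ge1$, whose trees have at most two children per node and for which, w.p. 1, infinitely many $n$ satisfy*
$$G_n\ge(M/12-o(1))\,n,\qquad z_n^{IP}\le(4+o(1))\,n,\qquad z_n^{IP}-z_n^{LP}=o(n).$$

**Proof:** Let $\xi_2,\xi_3,\dots$ be independent Bernoulli variables with $\mathbb P(\xi_s=1)=s^{-2}$, and put $\xi_1=0$. We say that a *warning* occurs in period $s$ if $\xi_s=1$. Set
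$$X_0=1,\qquad\alpha_t=0,\qquad\beta_t=M(1+1/t),\qquad\delta_t=1+\xi_t .$$
The demand in period $t$ is $b_t=2-1/(t+1)$, except that a warning in period $s$ makes $d_{2s}=s+1$. The demands are independent, with second moments below 7. A node in period $t$ corresponds to a value of $(\xi_2,\dots,\xi_t)$, so it has at most two children. Call the nodes with no warning so far the *trunk*.

*The LP solution.* Consider the fractional plan that holds capacity $b_t$ on the trunk and buys one unit at every other node. If the first warning occurs in period $\sigma$, its capacity in period $t\ge\sigma$ is at least $2+t-\sigma$. This covers the demand $s+1$ in period $2s$ for every $s\ge\sigma$, so the plan is feasible. By Lemma 3.3, the LP capacity on the trunk is exactly $b_t$. Every trunk node is therefore active.

*A late first warning occurs infinitely often.* A path never has a warning with probability $\prod_{s\ge2}(1-s^{-2})=1/2$. The hypothesis implies $L_n\to\infty$. Hence, w.p. 1, for all large $n$ at least a third of the first $L_n$ paths never have a warning.

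Put $a=2^k$. Let $R_k$ count the paths $\ell\le L_a$ with no warning up to period $a$. Let $\mathcal E_k$ be the event that one of these has a warning in $(a,2a]$. Each does so with probability
$$1-\prod_{s=a+1}^{2a}(1-s^{-2})=\frac1{2a+2}.$$
Given all data up to period $a$, the event $\mathcal E_k$ thus has probability at least $1-\exp(-R_k/(2a+2))$. Eventually $R_k\ge L_a/3$, so by (2) these conditional probabilities have an infinite sum w.p. 1. Lévy's extension of the Borel–Cantelli lemma (Williams 1991, §12.15) says that adapted events occur infinitely often almost surely on the set where this sum diverges. So infinitely many $\mathcal E_k$ occur.

*The gap.* Suppose $\mathcal E_k$ occurs for a large $k$, and take $n=4a$. Some path has its first warning at $\sigma\in(a,2a]$, and the LP buys at least $\sigma$ units along it. By Lemma 3.1, the scheme expands at the first $a$ trunk nodes. Each has probability at least $1/3$. Writing $A_n$ for the allocation cost, which is the same for all feasible solutions, we get
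$$z_n^H\ge A_n+Mn/12 .$$

An integer solution is obtained by expanding fully in period 1 and, after each warning at $s$, in periods $s+1,\dots,2s$. Its expected investment cost is at most $2M(1+\sum_{s\le n}1/s)=O(M\log n)$. Also $A_n\le4n+A_n'$, where the part $A_n'$ due to the large demands has expectation $O(\log n)$. By Markov's inequality and the Borel–Cantelli lemma, this investment cost and $A'_n$ are both $o(n)$ w.p. 1 along the powers of two. Since $z_n^{LP}\ge A_n$, all three claims follow. □

Sampling error plays no essential role here. On the complete binary tree of this process, with its true probabilities, the same argument with $\sigma=\lfloor n/2\rfloor$ gives $G_n\ge Mn/4-O(M\log n)$.

In the preceding example, the allocation cost announces a later demand. The next two examples have deterministic costs.

**Proposition 4.4** *For all large $n$ and all $L\ge1$, there are 10-bounded models with $\mathbb E\,G_n=\Omega(\min\{n,\sqrt{nL}\})$ in (D2), and with $G_n\ge1/6$ in (D3).*

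**Proof:** Both models have one facility, $X_0=0$, $\alpha\equiv0$ and $\delta\equiv1$.

For (D2), put $r=\lfloor n/4\rfloor$, $k=\min\{r,\lfloor\sqrt{rL}\rfloor\}$ and $\beta_t=2-t/n$. Let $d_t=t/n$ for $t\le2r$. For $3r<t\le4r$, let $d_t=k$ with probability $k^{-2}$, independently. All remaining demands are zero.

It is feasible to hold capacity $t/n$ up to period $2r$ and to buy one unit per period afterwards. By Lemma 3.3, the first $2r$ nodes are active. They are common to all paths.

With probability at least $1-(1-k^{-2})^{rL}\ge1-1/e$, some path has demand $k$. The scheme then expands in periods $1,\dots,k$, at cost at least $7k/4$. Expanding in period 1 and in periods $2r+1,\dots,2r+k$ is feasible and costs at most $2+11k/7$, because $(2r+1)/n\ge3/7$. On this event, $G_n\ge5k/28-2$.

For (D3), take $\beta_t=1/t$ and the demands $\frac12,\frac12,2,2,\dots$. The LP capacities are $\frac12,1,2,2,\dots$. The scheme expands in periods 1 and 2, whereas periods 1 and 3 suffice. □

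### 4.3 Identically distributed demands

With i.i.d. demands, we cannot prescribe a slowly rising demand curve. Instead, we choose the fixed charges so that the LP itself follows a slowly rising capacity target.

Let $h_m=1+\frac12+\dots+\frac1m$. Let $J$ be a positive integer with $\mathbb P(J\ge m)=1/m$, and let the demand be $d=h_J$, with $d_1=1$. From $\ln(m+1)\le h_m\le1+\ln m$ we obtain
$$e^{-x}\le\mathbb P(d\ge x)\le e^{1-x}\qquad(x\ge0).\tag{4}$$
In particular, $\mathbb E\,d\le2$ and $\mathbb E\,d^2\le5$.

There is one ordinary facility, with $X_0=0$, $\alpha\equiv0$ and $\delta\equiv1$. A backup facility has allocation cost $1+M$, where $M>0$ is arbitrary. With $A_n=\sum_vp_vd_v$, the LP objective becomes
$$A_n+\sum_vp_v\big[\beta_{t(v)}X_v+M(d_v-K_v)^+\big].\tag{5}$$

We use the marginal-value form of the dynamic program for (5). It is of the modified base-stock type familiar from capacitated inventory theory (Federgruen & Zipkin 1986). Let $\Phi$ be a finite, convex, non-increasing cost-to-go function, and let $w$ be minus its right derivative. Put $g(K)=M\mathbf 1[d>K]+w(K)$. Then minus the right derivative of
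$$K\mapsto\min_{K\le K'\le K+1}\big\{\beta(K'-K)+M(d-K')^++\Phi(K')\big\}$$
equals
$$\Psi(w,\beta,d;K)=\operatorname{median}\{g(K+1),\ \beta,\ g(K)\}.\tag{6}$$
Indeed, if $g(K)\le\beta$, buying nothing is optimal at and to the right of $K$. If $g(K+1)>\beta$, a full purchase is optimal in a right neighborhood of $K$. Otherwise, the smallest unconstrained minimizer lies in $(K,K+1]$ and stays feasible when $K$ increases slightly. The three cases give $g(K)$, $g(K+1)$ and $\beta$, respectively.

Fix positive integers $T$ and $n\ge2T$. For $1\le t\le T$, define
$$m_t=16T+t,\qquad B_t=h_{m_t}-1 .$$
These are the capacity targets. They satisfy $\ln T\le B_t\le\ln(17T)$ and $0<B_{t+1}-B_t<1$.

Set $\beta_t=0$ for $T<t\le n$, and put
$$w_T(K)=M\sum_{s=1}^{n-T}\mathbb P(d>K+s).$$
Working backwards from $t=T$, define
$$\beta_t=\tfrac12\big(w_t(B_t-)+w_t(B_t)\big),\qquad w_{t-1}(K)=\mathbb E\,\Psi(w_t,\beta_t,d;K),\tag{7}$$
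where $w_t(B_t-)$ is the left limit. Each $w_t$ is non-negative, non-increasing and right-continuous. The next lemma shows that $w_t$ jumps at $B_t$, so that the target is stable under small perturbations.

**Lemma 4.5** *Let $\eta=M/(1300T^2)$. For $1\le t\le T$,*
$$\frac{M(T-t)}{34T}\le\beta_t\le\frac M2\qquad\text{and}\qquad w_t(B_t)+\eta<\beta_t<w_t(B_t-)-\eta .$$

**Proof:** Let $t<T$ and $B_{t+1}-1\le K\le B_t$. By (7) and monotonicity,
$$w_{t+1}(K+1)\le\beta_{t+1}\le w_{t+1}(K).$$
Substituting in (6) gives
$$\beta_{t+1}+(M-\beta_{t+1})\mathbf 1[d>K+1]\ \le\ \Psi(w_{t+1},\beta_{t+1},d;K)\ \le\ \beta_{t+1}+M\mathbf 1[d>K+1].\tag{8}$$
Take expectations, using $K=B_t$ on the left and $K\uparrow B_t$ on the right. Since $B_t+1=h_{m_t}$,
$$\frac{M-\beta_{t+1}}{m_t+1}\le\beta_t-\beta_{t+1}\le\frac M{m_t}.\tag{9}$$
By (4),
$$0\le\beta_T\le M\sum_{s\ge0}e^{1-h_{m_T}-s}\le\frac{5M}{16T}.$$
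The right side of (9) now gives $\beta_t\le(T+4)M/(16T)\le M/2$. The left side then gives $\beta_t-\beta_{t+1}\ge M/(34T)$. This proves the first claim.

The demand equals $B_t+1$ with probability $1/(m_t(m_t+1))\ge1/(306T^2)$. For this demand and $t<T$, inequality (8) shows that $\Psi$ drops by at least $M/2$ at $K=B_t$. For every other demand, $\Psi$ is non-increasing in $K$. Hence
$$w_t(B_t-)-w_t(B_t)\ge\frac M{612T^2}>2\eta .$$
For $t=T$, the term $s=1$ of $w_T$ supplies such a jump. The second claim follows because $\beta_t$ is the midpoint of the jump. □

Now let $0\le t_0\le\ln T$ be an integer, and replace $\beta_1,\dots,\beta_{t_0}$ by arbitrary numbers in $[0,M/2]$. This freedom will let us join constructions for different horizons into one process.

For a node $v$ of the sampled tree, let $\Phi_v(K)$ be the optimal conditional cost of the bracketed terms of (5) after period $t(v)$, given $K_v=K$. Let $w_v$ be minus its right derivative. For $t_0<t(v)\le T$, put
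$$\theta_v=\sup_K|w_v(K)-w_{t(v)}(K)| .$$
Comparing sampled and true derivatives in this way is an idea from data-driven inventory control (Levi, Roundy & Shmoys 2007, Cheung & Simchi-Levi 2019).

Call a sample path *regular* if it has the following three properties:

- (a) $d_t\le B_t$ for all $t\le T$;
- (b) $\theta_v\le\eta$ at each of its nodes with $t_0<t(v)\le T$;
- (c) some path through its period-$T$ node has $d_{2T}\ge T$.

**Lemma 4.6** *If $2T\le n\le T^3$ and $L\ge e^{9T}$, then at least a third of the paths are regular with probability $1-O(e^{-T/2})$.*

**Proof:** If a history of length $t\le T$ has probability $\pi$, the number of paths that follow it has mean $L\pi$. Apply Jensen's inequality and sum over histories:
$$\mathbb E\sum_{t(v)=t}p_vL_v^{-1/4}\le L^{-1/4}\Big(\sum_{m\ge1}\big(m(m+1)\big)^{-3/4}\Big)^{t-1}\le3^TL^{-1/4}\le e^{-T}.\tag{10}$$

For $s>t(v)$, let $\Delta_{vs}$ be the supremum distance between the distribution function of $d$ and the empirical distribution function of the period-$s$ demands of the paths through $v$. Given all data up to period $t(v)$, these are $L_v$ independent copies of $d$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) bounds the conditional probability of $\Delta_{vs}>x$ by $2e^{-2L_vx^2}$. So the conditional mean of $\Delta_{vs}$ is at most $2L_v^{-1/2}$, and (10) gives
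$$\mathbb E\sum_{t(v)=t}p_v\Delta_{vs}\le2e^{-T}\qquad(t\le T,\ s>t).\tag{11}$$

After period $T$, capacity is free and full purchases are optimal. For $t(v)=T$, the function $w_v$ is therefore given by the formula for $w_T$ with empirical probabilities. Thus
$$\theta_v\le M\sum_{s>T}\Delta_{vs}.$$

For $t_0<t=t(v)<T$, summing over the children $u$ of $v$ gives
$$w_v(K)=\sum_u\frac{p_u}{p_v}\Psi(w_u,\beta_{t+1},d_u;K).$$
Replacing $w_u$ by $w_{t+1}$ changes the median by at most $\theta_u$. For fixed $K$, the function $d\mapsto\Psi(w_{t+1},\beta_{t+1},d;K)$ is a non-decreasing step function with total rise at most $M$. Its empirical and true means differ by at most $M\Delta_{v,t+1}$. Hence
$$\theta_v\le\sum_u\frac{p_u}{p_v}\theta_u+M\Delta_{v,t+1}.$$
Backward induction and (11) give $\mathbb E\sum_{t(v)=t}p_v\theta_v\le2Mne^{-T}$. The expected fraction of paths that violate (b) is therefore at most
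$$T\cdot2Mne^{-T}/\eta\le2600\,T^6e^{-T}.$$

By (4), a period-$T$ node violates (c) with conditional probability at most $\exp(-L_ve^{-T})\le(e^T/L_v)^{1/4}$. By (10), the expected fraction of paths that violate (c) is at most $e^{-3T/4}$. Markov's inequality shows that at most a sixth of the paths violate (b) or (c), except with probability $O(e^{-T/2})$.

Finally, paths violate (a) independently, each with probability at most $\sum_{t\le T}e^{1-B_t}\le e^2/16<0.47$. By Chebyshev's inequality, at most half of them do so, except with probability $O(1/L)$. □

**Proposition 4.7** *Let $T$ exceed a sufficiently large absolute constant, and suppose $2T\le n\le T^3$ and $L\ge e^{9T}$. With probability at least $1-T^{-1/3}$, the model above satisfies*
$$G_n\ge MT/1000\qquad\text{and}\qquad A_n\le z_n^{LP}\le z_n^{IP}\le A_n+M\sqrt T .$$

**Proof:** Consider a node $v$ of a regular path in a period $t\in(t_0,T]$. Write $K_t$ for the LP capacity along this path. Since $p_v>0$, every optimal LP solution chooses $K_t\in[K_{t-1},K_{t-1}+1]$ to minimize
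$$\beta_tK+M(d_v-K)^++\Phi_v(K).$$
By (a), (b) and Lemma 4.5, the right derivative of this function is negative for $K<B_t$ and positive for $K\ge B_t$. Also $K_{t_0}\le t_0\le B_{t_0+1}$. By induction,
$$K_t=\min\{B_t,\ K_{t-1}+1\}\qquad(t_0<t\le T).$$
Thus $K_t=B_t$ from period $t_0+\lceil\ln(17T)\rceil$ through period $T$. For large $T$, the LP makes a strictly fractional purchase in every period of $[T/2,T]$ on this path.

Now take the path supplied by (c), which has the same first $T$ nodes. Its LP capacity in period $2T$ is at least $T$. Otherwise, making all the free purchases after period $T$ would strictly reduce a shortage and increase no cost.

By Lemma 3.1, the scheme expands in every period of $[T/2,T]$ on every regular path. On the event of Lemma 4.6,
$$z_n^H-A_n\ge\frac13\sum_{t=\lceil T/2\rceil}^T\frac{M(T-t)}{34T}\ge\frac{M(T^2-1)}{816\,T}.$$

For comparison, expand fully in the first $k=\lceil\ln T\rceil$ periods and in every period after $T$. By (4), $\mathbb E(d-x)^+\le e^{1-x}$. The expected cost of this integer plan in excess of $A_n$ is at most
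$$\frac{Mk}2+M\Big(\sum_{x=1}^\infty e^{1-x}+Te^{1-k}\Big)=O(M\log T).$$
This excess is at most $M\sqrt T$, except with probability $O(T^{-1/2}\log T)$. Both claims follow for large $T$. □

The next example accounts for the term $\sqrt n$, which is present even with one scenario.

**Proposition 4.8** *For all large $n$, there is a 10-bounded model in (D1) with $\mathbb E\,G_n=\Omega(\sqrt n)$, uniformly in $L\ge1$.*

**Proof:** Put $r=\lfloor n/4\rfloor$ and $k=\lfloor\sqrt r\rfloor$. With probability $1/r$, the demand equals $k$, which we call a *spike*. Otherwise it is uniform on $[1,2]$. Let $d_1=1$.

Divide the first $k^2$ periods into $k$ consecutive blocks of length $k$. Call period $t$ a *peak* if it has a spike, or if it lies in a block $b\ge2$ and
$$1+(b-1)/k<d_t\le1+b/k .$$

All variable investment costs are zero. Facility 1 has no initial capacity, charge $\beta_t=2-t/n$ and allocation cost 1. Facility 2 has initial capacity 2 and charge 2. Its allocation cost is 4 at peaks and 1 otherwise. A backup facility has allocation cost 4. Expanding facility 2 saves nothing, so the LP never does so. Up to a constant, the objective is the investment cost of facility 1 plus three times its shortages at peaks.

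Call a path *good* if it has no spike up to period $3r$, has a later spike, and has peaks in at least $k/2$ blocks. The first two events are independent, with probabilities bounded away from zero. Given both, each block $b\ge2$ independently contains a peak with probability at least $1-1/e$. So a path is good with probability bounded away from zero. W.p. 1, a good path shares only the root with other paths.

Fix a good path and the LP capacity $K_1\le1$ of facility 1 at the root. Define
$$K_t^*=\max\Big\{K_1,\ \max_{s\text{ a peak}}\big(d_s-(s-t)^+\big)\Big\}.$$
This plan starts at $K_1$, has increments in $[0,1]$, and covers every peak.

Suppose another plan $K$ with the same start has largest shortage $\Gamma\ge0$ at a peak. Then $K_t\ge K_t^*-\Gamma$ for all $t$. By summation by parts, it saves at most $2\Gamma$ in investment, while it pays at least $3\Gamma$ for shortages. An optimal plan thus has $\Gamma=0$ and $K\ge K^*$. The coefficients in (1) are positive, so the LP follows $K^*$.

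Up to period $r$, future peaks contribute at most 1 to the maximum defining $K^*$. So $K^*$ increases strictly at the first peak of each block, and at least $k/2$ of the first $r$ nodes are active. The total purchase is $k$, and it is complete by the time $s>3r$ of the first spike.

Phase II therefore makes $k$ expansions by period $s$, at least $k/2$ of them by period $r$. Excluding the root, they cost at least
$$(k-1)\beta_s+(k/2-1)(\beta_r-\beta_s).$$
Replace them by full expansions in periods $2,3$ and $s-k+1,\dots,s$. These cover all peaks and cost at most $k\beta_s+5$. Since $\beta_r-\beta_s\ge1/3$, the saving is at least $k/6-O(1)$. The replacement can be made on all good paths at once, which gives $\mathbb E\,G_n=\Omega(k)$. □

### 4.4 Thresholds and rates

We can now combine the upper and lower bounds. All trees are constructed as in Section 2.

**Theorem 4.9** *Let $L_n$ be a non-decreasing sequence of positive integers. The conclusion*
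$$\lim_{n\to\infty}\frac{z_n^H-z_n^{IP}}n=0\qquad\text{w.p. 1}$$

1. *holds for every model in (D1) if and only if $\log L_n=o(n)$;*
2. *holds for every model in (D2) if and only if $\sum_nL_n/n^2<\infty$;*
3. *holds for every model in (D3).*

**Proof:** Sufficiency is Proposition 4.1. Necessity for (D2) is Proposition 4.3.

For (D1), suppose $\log L_n\ne o(n)$. There is a $\gamma\in(0,1/2]$ such that $L_n\ge e^{9\gamma n}$ for infinitely many $n$. Put $n_0=0$, and choose $n_1<n_2<\cdots$ among these values so that $T_k=\lfloor\gamma n_k\rfloor$ is large enough for Proposition 4.7 and
$$n_k\le T_k^3,\qquad n_{k-1}\le\ln T_k .$$
In periods $n_{k-1}<t\le n_k$, use the charges of Section 4.3 for the pair $(T_k,n_k)$. This defines one deterministic sequence in $[0,M/2]$, and hence one model in (D1).

At horizon $n_k$, Proposition 4.7 applies with $t_0=n_{k-1}$. Since $\sum_kT_k^{-1/3}<\infty$, w.p. 1 we have $G_{n_k}\ge MT_k/1000$ for all large $k$. Thus $\limsup_nG_n/n\ge M\gamma/1000>0$. □

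**Theorem 4.10** *Fix $\Lambda\ge10$. For all large $n$ and all $L\ge1$, the supremum of $\mathbb E[z_n^H-z_n^{IP}]$ over $\Lambda$-bounded models is*
$$\Theta(\min\{n,\sqrt n+\log L\})\ \text{ in (D1)},\qquad\Theta(\min\{n,\sqrt{nL}\})\ \text{ in (D2)},\qquad\Theta(1)\ \text{ in (D3)}.$$
*The constants depend only on $\Lambda$.*

**Proof:** The upper bounds are Proposition 4.2. The lower bounds for (D2) and (D3) are Proposition 4.4.

For (D1), use Proposition 4.8 if $\ln L\le\sqrt n$. Otherwise use Proposition 4.7 with $M=1$, $t_0=0$ and $T=\lfloor\min\{n/2,(\ln L)/9\}\rfloor$. Then $2T\le n\le T^3$ for large $n$. This model is 10-bounded, since $\mathbb E\,d^2\le5$ and no demand value has probability above $1/2$. □

The relative-error statement of Ahmed & Sinahidis (2003) assumes unit production costs of at least 1 and a demand of at least 1 in every period. Both counterexamples in Theorem 4.9 meet these assumptions.

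**Corollary 4.11** *Suppose the condition of Theorem 4.9 fails for (D1) or for (D2). For every $R>0$, that class contains a one-product model with bounded costs, unit yields, unit expansion bounds, $d\ge1$ and $\delta\ge1$, such that*
$$\limsup_{n\to\infty}\frac{z_n^H-z_n^{IP}}{z_n^{IP}}\ge R\qquad\text{w.p. 1}.$$

**Proof:** For (D2), Proposition 4.3 gives the lower bound $M/48$. For (D1), the strong law gives $A_n/n\to\mathbb E\,d\le2$. By Proposition 4.7, $z_{n_k}^{IP}\le(2+o(1))n_k$, so the lower bound is $M\gamma/2000$. In either case, choose $M$ large. □

The examples for (D1) use fixed charges that vary with time. We do not know whether the condition $\log L_n=o(n)$ remains necessary when all costs, as well as the demands, are i.i.d.

## 5 Bundling of Exact Scenario Solutions

One might hope to avoid these lower bounds by replacing Phase II with an exact solution of each scenario's integer program. The following example shows that this can destroy even the constant bound for bounded demands.

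**Example**

Take one facility with $X_0=0$, $U\equiv1$ and $\delta\equiv1$, and let $n\ge3$. Let $d_t=t/n$ for $t<n$, and let $d_n=1+J/n$ with $J$ uniform on $\{1,\dots,n-2\}$. Set $\alpha_1=2$ and $\beta_1=0$. In later periods set $\alpha_t=0$, with $\beta_t=4-t/n$ for $t<n$ and $\beta_n=6$.

Each scenario needs at least one expansion after period 1. Two such expansions, or one in period $n$, cost at least 6. A single one in a period $2\le s<n$ requires a first-period purchase of at least $\max\{J,s-1\}/n$. The least investment cost with this choice of $s$ is
$$4+\frac{2\max\{J,s-1\}-s}{n}.$$
This is uniquely minimized at $s=J+1$, where it is below 5.

All paths share their first $n-1$ nodes. Bundling therefore pays a charge above 3 for each distinct sampled value of $J$. The expected number of distinct values is at least $(1-1/e)\min\{L,n-2\}$. Full expansions in periods 1 and 2 serve every scenario at an investment cost of at most 6.

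With an exact Phase II, the expected gap is thus at least
$$3(1-1/e)\min\{L,n-2\}-6 .$$
On the same instances, the original scheme has expected gap $O(1)$ by Proposition 4.2. □
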